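\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{One Edge Rules Out an Integer Programming Formulation of the Graphical Traveling Salesperson Problem in the Original Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The Graphical Traveling Salesperson Problem (GTSP) asks for a cheapest closed walk through all nodes of a graph, described by the number $x_e$ of times it uses each edge $e$.
  Answering a challenge of Naddef, Walter (2021) proved that no mixed-integer programming formulation has the $x_e$ as its only integer variables.
  His proof averages two optimal tours of a particular non-Hamiltonian graph.
  We observe that neither a particular graph nor an objective function is needed: it suffices to give one edge the multiplicities $2$, $3$ and $4$.
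  This simpler argument proves the theorem for every connected graph with at least one edge.
\end{abstract}

\section{Introduction}

Consider a finite simple graph $G=(V,E)$.
For $S \subseteq V$ we write $\delta(S)$ for the set of edges with exactly one end in $S$, and we abbreviate $\delta(\{v\})$ to $\delta(v)$.
Following Cornu\'ejols, Fonlupt and Naddef~\cite{CFN85}, the GTSP is to minimize a linear cost $c^{\intercal}x$ over all \emph{tours}, which are the solutions of
\begin{subequations}
  \label{tour}
  \begin{align}
    \sum_{e \in \delta(S)} x_e &\geq 2 && \text{for all } \varnothing \neq S \subsetneq V, \label{cut} \\
    \sum_{e \in \delta(v)} x_e &\in 2\Z && \text{for all } v \in V, \label{parity} \\
    x_e &\in \Z_{\geq 0} && \text{for all } e \in E. \label{domain}
  \end{align}
\end{subequations}
One extra integer variable per node expresses~\eqref{parity} linearly.
Naddef asked whether continuous extra variables could do instead (see~\cite[Section~4.2]{CS21}).
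As in~\cite{Walter21}, a \emph{mixed-integer programming formulation whose only integer variables are the $x$-variables} is a set
\begin{equation}
  \label{mip}
  Q = \{ (x,y) \in \Z^E \times \R^q : Ax + By \leq d \}
\end{equation}
whose projection onto $x$ is the set of tours.
Its size and its coefficients are arbitrary.

Ermel and Walter~\cite[Section~6]{EW20} remarked that linear inequalities cannot model~\eqref{parity} directly.
Assuming $\mathsf{NP} \neq \mathsf{coNP}$, Carr and Simonetti~\cite[Section~4.2]{CS21} excluded formulations whose inequalities can be recognized in polynomial time.
Along the way they wrote the all-ones vector of a subdivided Hamiltonian cubic graph as the midpoint of two tours.
Walter~\cite{Walter21} then excluded all formulations.
He takes $K_{2,3}$ with unit costs, uses its non-Hamiltonicity to show that two specific tours are optimal, and notes that their midpoint is integral but not a tour.

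The idea of averaging two tours is taken from these papers; for midpoints as a general obstruction to mixed-integer formulations, see~\cite{LZV16}.
It is also well known that adding two copies of an edge to a tour gives a tour (see, e.g., the proof of~\cite[Theorem~1]{CS21}).
The contribution of this note is only to combine the two.
Doing so removes the special instance, the costs and the optimality argument, and it yields Walter's theorem for each graph separately:

\begin{theorem}
  \label{main}
  Let $G$ be any connected graph with at least one edge.
  Then the GTSP on $G$ admits no mixed-integer programming formulation in which only the $x$-variables are required to be integral.
\end{theorem}

\section{Nonexistence of a formulation on every graph}

\begin{proof}[Proof of Theorem~\ref{main}]
  Fix an edge $e$, and let $x^{(k)}$ have entry $k$ on $e$ and entry $2$ on all other edges.
  Then $x^{(2)}$ and $x^{(4)}$ are tours, since their entries are positive and even and $G$ is connected.
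  So a formulation~\eqref{mip} would contain points $(x^{(2)},y)$ and $(x^{(4)},y')$.
  Their average $(x^{(3)},\frac{1}{2}(y+y'))$ satisfies the same linear inequalities and has an integral $x$-part, so it would lie in $Q$ as well.
  But $x^{(3)}$ is not a tour, since it has odd degree at both ends of $e$.
\end{proof}

The hypothesis excludes only trivial cases: a disconnected graph has no tours, and a single node has no edge variables.
We close with two comments on variants of the problem, which the proof above does not need.

\paragraph{Upper bounds.}
One often adds the constraints $x \leq 2$ to~\eqref{tour}.
The theorem then still holds for every connected graph with a cycle.
Indeed, choose $e$ on a cycle.
Since $G-e$ is connected, $x^{(0)}$ is a tour, and the same proof works with $0,1,2$ in place of $2,3,4$.
On a tree, the bounds leave only one tour.

\paragraph{Optimal solutions.}
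One might let $Q$ depend on $c$ and ask only that its optimal solutions project onto the set of optimal tours.
One edge rules this out whenever $c \geq 0$ and $c_e=0$ for some $e$.
Raising $x_e$ by $2$ in an optimal tour gives another optimal tour, and the midpoint of the two is integral, has the same cost and violates~\eqref{parity}.

For strictly positive costs this one-edge argument does not apply, and there Walter's instance gives additional information.
In $K_{2,3}$, put the multiplicities $(1,1)$, $(1,1)$ and $(k,2-k)$ on the three paths between the nodes of degree $3$.
This is a tour for $k=0$ and $k=2$, but not for $k=1$.
With unit costs all three vectors cost $6$, and no tour costs less, as one sees by adding~\eqref{cut} for the three nodes of degree $2$ (compare~\cite[Section~4.3]{CS21}).

\begin{thebibliography}{9}

\bibitem{CS21}
Robert~D. Carr and Neil Simonetti.
\newblock A new integer programming formulation of the graphical traveling salesman problem.
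\newblock In \emph{Integer Programming and Combinatorial Optimization}, pages 458--472. Springer, 2021.
\newblock Numbering as in arXiv:2006.04933.

\bibitem{CFN85}
G\'erard Cornu\'ejols, Jean Fonlupt, and Denis Naddef.
\newblock The traveling salesman problem on a graph and some related integer polyhedra.
\newblock \emph{Mathematical Programming}, 33(1):1--27, 1985.

\bibitem{EW20}
Dominik Ermel and Matthias Walter.
\newblock Parity polytopes and binarization.
\newblock \emph{Discrete Applied Mathematics}, 272:24--30, 2020.
\newblock Numbering as in arXiv:1803.10561.

\bibitem{LZV16}
Miles Lubin, Ilias Zadik, and Juan~Pablo Vielma.
\newblock Mixed-integer convex representability.
\newblock arXiv:1611.07491, 2016.

\bibitem{Walter21}
Matthias Walter.
\newblock The graphical traveling salesperson problem has no integer programming formulation in the original space.
\newblock arXiv:2106.10097, 2021.

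\end{thebibliography}

\end{document}
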